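# When the Optimal Bandwidth for Kernel Estimation of Expected Shortfall Is Zero

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We ask which bandwidth minimizes the mean square error of the kernel estimator of expected shortfall. The losses form a geometrically mixing Markov sequence with smooth densities and more than two moments, the level is fixed, and the kernel is a smooth compactly supported density. We obtain the leading change in bias and variance caused by smoothing, uniformly over all small bandwidths, with no lower limit. One constant governs the sign of the change in variance. For independent losses whose density is nonincreasing at the value at risk, and for all stationary Gaussian autoregressions, a small bandwidth increases both the absolute bias and the variance in large samples. For these models, once the sample is large, every positive bandwidth gives a strictly larger mean square error than no smoothing. We also give an explicit condition under which smoothing helps. The optimal bandwidth is then of order $n^{-1/2}$, and we find its constant.

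**KEYWORDS:** bandwidth selection, expected shortfall, kernel estimator, spacings, weak dependence

## 1. INTRODUCTION

Let $\{Y_t\}$ be a stationary sequence of losses with distribution function $F$ and density $f$, and fix $p\in(0,1)$. The value at risk (VaR) $\nu_p$ solves $P(Y_t>\nu_p)=p$, and the expected shortfall (ES) is $\mu_p=E(Y_t\mid Y_t>\nu_p)$.

Smoothing with a bandwidth $h$ lowers the variance of a quantile estimator by a term of order $h/n$. Balancing this against a squared bias of order $h^4$ gives an optimal bandwidth of order $n^{-1/3}$ (Falk, 1984; Sheather and Marron, 1990; Chen and Tang, 2005). Scaillet (2004) proposed the corresponding kernel estimator of ES. Chen (2008) showed, for bandwidths roughly between $n^{-1/3}$ and $n^{-1/4}$, that it has a bias of order $h^2$ and that the $h/n$ term in its variance cancels. The simulations of Zwingmann and Holzmann (2016) point the same way. Yu et al. (2010) studied bias-corrected variants, which we do not treat.

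Chen's theorem leaves the change in variance as a remainder $o(h/n)$ of unknown sign. When $h\ll n^{-1/3}$, such a remainder could outweigh the squared bias. So the theorem does not say whether a smaller bandwidth improves on the unsmoothed estimator, or which bandwidth is best.

This paper answers these questions for Markov losses with smooth densities. For standard models there is no trade-off between bias and variance, and the best bandwidth in large samples is exactly zero.

To prove this we need expansions with small *relative* error for arbitrarily small $h$. The usual Taylor expansion fails for $h$ below $n^{-1/2}$, because the error of the VaR estimator then exceeds the bandwidth. We instead condition on the losses outside a short interval around $\nu_p$. This reduces the problem to a uniform sample, where the mean effect of smoothing has a closed form.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

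## 2. NONPARAMETRIC ESTIMATORS

Put $k=np$, and let $Y_{(1)}\ge\dots\ge Y_{(n)}$ be the ordered losses. Let $K$ be a kernel with distribution function $G$ and variance $\sigma_K^2$. The kernel VaR estimator $\hat\nu_{p,h}$ is the largest solution $y$ of

$$A_h(y):=\sum_{t=1}^nG\{(Y_t-y)/h\}=k.$$

Scaillet's estimator is

$$\hat\mu_{p,h}=k^{-1}\sum_{t=1}^nY_t\,G\{(Y_t-\hat\nu_{p,h})/h\}.$$

Its limit as $h\downarrow0$ is the ES of the empirical distribution,

$$\hat\mu_p=k^{-1}\Big\{\sum_{j\le\lfloor k\rfloor}Y_{(j)}+(k-\lfloor k\rfloor)Y_{(\lfloor k\rfloor+1)}\Big\}.$$

Chen's unsmoothed estimator averages the largest $\lfloor k\rfloor+1$ losses and differs from $\hat\mu_p$ by $O_p(1/n)$. We use $\hat\mu_p$ so that the comparison isolates the effect of smoothing.

Bandwidths are nonrandom. Write $\mathrm{MSE}(h)=E(\hat\mu_{p,h}-\mu_p)^2$, with $\hat\mu_{p,0}=\hat\mu_p$.

## 3. MAIN RESULTS

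Let $J_0$ be a bounded open interval containing $\nu_p$. The *cell* of a sample is the set of samples obtained by moving those observations that lie in $J_0$ freely within $J_0$. We assume the following.

(i) $\{Y_t\}$ is strictly stationary and Markov of some finite order $d\ge0$. Its strong mixing coefficients satisfy $\alpha(j)\le C\rho^j$ with $\rho<1$.

(ii) $E|Y_t|^r<\infty$ for some $r>2$, and $f$ is positive and twice continuously differentiable on the closure of $J_0$.

(iii) $(Y_1,\dots,Y_n)$ has a density $q_n$, and almost surely $\log q_n$ is finite and twice continuously differentiable on the cell of the sample. If $Y_t\in J_0$, let $B_t$ be the supremum over that cell of
$$|\partial_t\log q_n|+\sum_{s:Y_s\in J_0}|\partial_s\partial_t\log q_n|,$$
and otherwise let $B_t=0$. Let $B_t^*$ be the supremum of the conditional density of $Y_t$ given the other observations. Each moment of $B_t+B_t^*$ is bounded uniformly in $n$ and $t$.

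(iv) $K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz derivative on $\mathbb R$.

The Markov property and (iii) are additional to the assumptions of Chen (2008). For independent losses satisfying (ii), condition (iii) says only that $f$ is bounded.

Write $f_0=f(\nu_p)$, $f_1=f'(\nu_p)$ and $X_t=(Y_t-\nu_p)_+$. Define

$$\kappa(y)=\sum_{j\in\mathbb Z}\mathrm{Cov}\{X_j,I(Y_0>y)\},\qquad \omega=\sum_{j\in\mathbb Z}\mathrm{Cov}\{I(Y_j>\nu_p),I(Y_0>\nu_p)\},$$

$$\beta=(\kappa/f)'(\nu_p),\qquad \Lambda=\beta+\frac{\omega}{2f_0}.$$

Lemma 4 shows that the derivative exists. The kernel enters through

$$c_j=\int_{-1}^1[1-\cos\{2\pi jG(u)\}]\,du\in(0,4]$$

and the function

$$\Psi(x)=\sum_{j\ge1}\frac1{2\pi^2j^2}\Big[\frac{c_j^2x^2}{2}+\cos(2\pi jk)\{1-(1+c_jx)e^{-c_jx}\}\Big].$$

With $x=nhf_0$, put

$$b_h=\frac{\Psi(x)}{n^2pf_0},\qquad \gamma_h=\frac{x\Psi'(x)}{\Psi(x)}-1 .$$

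By Lemma 2, $b_h/h^2$ is bounded away from zero and infinity, and $2/3\le\gamma_h\le2$. If $nh\to\infty$, then $b_h\sim\sigma_K^2f_0h^2/(2p)$ and $\gamma_h\to1$.

**THEOREM 1.** *Assume (i)–(iv), and let $h_n\to0$ be any sequence. As $n\to\infty$, uniformly in $0<h\le h_n$,*

$$E\hat\mu_{p,h}-E\hat\mu_p=-b_h\{1+o(1)\},\tag{1}$$

$$\mathrm{Var}(\hat\mu_{p,h})-\mathrm{Var}(\hat\mu_p)=\frac{2b_h}{np}\{\beta\gamma_h+o(1)\},\tag{2}$$

$$\mathrm{MSE}(h)-\mathrm{MSE}(0)=b_h^2\{1+o(1)\}+\frac{2b_h}{np}\Big\{\beta\gamma_h+\frac{\omega}{2f_0}+o(1)\Big\}.\tag{3}$$

In Chen's range of bandwidths, (1) is his bias formula, and (2) identifies his remainder as $\sigma_K^2f_0h^2\{\beta+o(1)\}/(np^2)$.

The sign has a simple explanation. The ratio $\kappa(y)/f(y)$ is $np$ times the asymptotic covariance between $\hat\mu_p$ and the sample quantile that estimates $y$. Thus $\beta>0$ means that the order statistics near the VaR tend to be more spread out when $\hat\mu_p$ is large. Smoothing subtracts an amount that grows with the local density of observations. It therefore subtracts less from high estimates than from low ones, which increases the variance.

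**THEOREM 2.** *Assume (i)–(iv).*

*(a) If $\beta>0$, there is an $h_0>0$ such that, for all large $n$ and all $0<h\le h_0$, the estimator $\hat\mu_{p,h}$ has strictly larger variance and strictly larger absolute bias than $\hat\mu_p$.*

*(b) If $\beta>-\omega/(4f_0)$, then for all large $n$,*

$$\mathrm{MSE}(h)>\mathrm{MSE}(0)\quad\text{for every }h\in(0,\infty).\tag{4}$$

*(c) If $\Lambda>0$, then (4) holds for all large $n$ with $np$ an integer. For other $n$, any bandwidth that lowers the mean square error is $O(1/n)$, and it lowers it by $O(n^{-3})$.*

*(d) If $\Lambda<0$, then any minimizing bandwidth $h^*$ satisfies*

$$h^*\sim\Big(\frac{2|\Lambda|}{\sigma_K^2f_0\,n}\Big)^{1/2},\qquad \mathrm{MSE}(0)-\mathrm{MSE}(h^*)\sim\frac{\Lambda^2}{(np)^2}.$$

For integer $np$, the sign of $\Lambda$ therefore decides whether smoothing can help. We do not settle the boundary case $\Lambda=0$, and the proof gives no numerical value for how large $n$ must be.

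The restriction to integer $np$ in (c) cannot be dropped. When $np$ is half an odd integer, $x\Psi'(x)-2\Psi(x)\to1/12$ as $x\to\infty$, so $\gamma_h>1$ at some fixed $x$. Suppose that $\beta<0$ and that $\Lambda/|\beta|$ is positive and small enough. By (3), a bandwidth of order $1/n$ then helps at these sample sizes, although none helps when $np$ is an integer.

## 4. EXAMPLES

**Independent losses.** Let $f$ be bounded and satisfy (ii). Then $\omega=p(1-p)$, and $\kappa(y)=p(\mu_p-\nu_p)F(y)$ for $y\le\nu_p$. Hence

$$\beta=p(\mu_p-\nu_p)\{1-(1-p)f_1/f_0^2\}.$$

So $\beta\ge0$ exactly when $(\log F)''(\nu_p)\le0$, and then (4) holds. This covers log-concave densities at every level. If $f'(\nu_p)\le0$, then $\beta>0$ and Theorem 2(a) applies as well. This includes Student laws with $p\le1/2$ and Pareto laws, provided the tail index exceeds two. Case (d) requires a density that rises steeply at the VaR.

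**Gaussian autoregressions.** Consider a stationary Gaussian AR($d$) sequence, standardized, with autocorrelations $\rho_j$. Each $\partial_t\log q_n$ is linear in at most $2d+1$ observations, with bounded coefficients, and the conditional variances are bounded below. Thus (i)–(iii) hold.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Differentiating a Gaussian expectation with respect to the correlation (Price, 1958) gives

$$\frac{\kappa(y)}{\phi(y)}=\sum_j\int_0^{\rho_j}\Phi\Big(\frac{vy-\nu_p}{\sqrt{1-v^2}}\Big)dv,\qquad \beta=\sum_j\int_0^{\rho_j}\frac{v}{\sqrt{1-v^2}}\,\phi\Big(\nu_p\sqrt{\frac{1-v}{1+v}}\Big)dv .$$

Each term of $\beta$ is nonnegative whatever the sign of $\rho_j$, and the term $j=0$ is positive. Theorem 2(a) and (b) therefore hold for every such model and every $p$.

**Dependence can reverse the conclusion.** Take the chain with transition density $\phi(y)\{1+\varrho\,\varphi(y')\varphi(y)\}$ from $y'$ to $y$, where $\varphi$ has mean zero and variance one under $\phi$. Its marginal law is standard normal. Put $u=E\{\varphi(Y_0);Y_0>\nu_p\}$, and let $\Lambda_0$ be the value of $\Lambda$ under independence. Then

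$$\Lambda=\Lambda_0+\frac{2\varrho}{1-\varrho}\Big[\frac{u^2}{2f_0}-E\{\varphi(Y_0)X_0\}\Big\{\varphi(\nu_p)+\frac{f_1u}{f_0^2}\Big\}\Big].$$

Let $\varphi$ be the standardized indicator of $E_*=[\nu_p-a,\nu_p+a]\cup[b,\infty)$. Every $\varrho\in(0,1)$ is then allowed, and
$$E\{\varphi(Y_0)X_0\}\,\varphi(\nu_p)=E(X_0\mid Y_0\in E_*)-EX_0.$$
For $b$ large and then $a$ small, the square bracket is negative, so $\Lambda<0$ for $\varrho$ near one. A slight smoothing of $\varphi$ preserves this and gives (i)–(iii). Thus case (d) occurs with a normal marginal.

## APPENDIX: PROOFS

Write $\nu=\nu_p$, and suppose throughout the lemmas on moments that $h\le h_n\to0$. We write $a\lesssim b$ if $|a|\le n^{C\epsilon}b$ for large $n$, with $C$ absolute. The constant $\epsilon>0$ is fixed so small that every such factor $n^{C\epsilon}$ below is at most $n^{0.001}$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, uniformly in $h$. It is *$h$-negligible* if it is $h$ times a negligible quantity.

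Let $H(u)=\int_u^\infty vK(v)\,dv$. This function is even, is supported on $[-1,1]$, and satisfies $0\le H\le1$ and $\int H=\sigma_K^2$. Let $\eta$ be the 1-periodic function equal to $H\circ G^{-1}$ on $[0,1]$. Define

$$M_h=\sum_tH\{(Y_t-\hat\nu_{p,h})/h\},\qquad m_h=M_h-\eta(k).$$

The same definitions apply to any finite sample and any *level* $k$ strictly between zero and the sample size.

**LEMMA 1.** *For a sample without ties:*

*(a) $m_h$ is nonnegative and nondecreasing in $h$, and*

$$k(\hat\mu_p-\hat\mu_{p,h})=\int_0^h(m_h-m_s)\,ds.\tag{A.1}$$

*(b) $m_h$ depends only on $h$, on $k$ modulo 1, and on those differences $Y_t-Y_{(\lceil k\rceil)}$ that are at most $2h$ in absolute value. It is at most the number of ordered pairs of these observations that lie within $2h$ of each other.*

*(c) $M_h$ is 1-Lipschitz in the level.*

*Proof.* If the root of $A_h=k$ is not unique, no observation lies strictly within $h$ of any root. So the choice of root does not affect $M_h$.

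Following Rockafellar and Uryasev (2002), put

$$\mathcal R(h)=\min_y\Big\{ky+\sum_t\int(Y_t+hv-y)_+K(v)\,dv\Big\}.$$

The minimand is jointly convex in $(y,h)$. It is minimized at $\hat\nu_{p,h}$, where its derivative in $h$ is $M_h$. Hence $M_h$ is a subgradient of the convex function $\mathcal R$. It is therefore nondecreasing, and $\mathcal R(h)-\mathcal R(0)=\int_0^hM_s\,ds$. Also $\mathcal R(0)=k\hat\mu_p$ and $\mathcal R(h)=k\hat\mu_{p,h}+hM_h$. This gives (A.1).

Let $l$ be the number of observations strictly within $h$ of $\hat\nu_{p,h}$. If $l\le1$, the equation $A_h=k$ gives $M_h=\eta(k)$. This is the case for small $h$, so $m_h\ge0$ for all $h$. If $l\ge2$, then $m_h\le l\le l(l-1)$. Part (b) follows because $|\hat\nu_{p,h}-Y_{(\lceil k\rceil)}|\le h$. Part (c) follows from $|H'|\le K=G'$. □

Put $\theta_j=(2\pi^2j^2)^{-1}$ and

$$\chi(x)=\sum_j\theta_jc_j\{c_jx+\cos(2\pi jk)(1-e^{-c_jx})\}.$$

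Then $\Psi(x)=x\chi(x)-\int_0^x\chi$ and $\Psi'(x)=x\chi'(x)$.

**LEMMA 2.** *We have $\eta(a)=\sum_j\theta_jc_j(1-\cos2\pi ja)$ and $\sum_j\theta_jc_j^2=\sigma_K^2$. Uniformly in $k$, we have $0<c\le\chi'\le2\sigma_K^2$, $|\chi''(x)|\le C/x$, and $\chi'(x)\to\sigma_K^2$ as $x\to\infty$. Moreover $2/3\le\gamma_h\le2$, and $\gamma_h\le1$ for integer $k$.*

*Proof.* The function $\eta$ is even, $\eta(0)=0$, and $\eta'=-G^{-1}$ on $(0,1)$. Two integrations by parts give

$$2\int_0^1\eta(a)\cos(2\pi ja)\,da=\frac1{\pi j}\int u\sin\{2\pi jG(u)\}K(u)\,du=-\theta_jc_j.$$

This is the series for $\eta$. Parseval's identity for $\eta'$ gives the formula for $\sigma_K^2$.

Next, $\chi'(x)=\sum\theta_jc_j^2\{1+\cos(2\pi jk)e^{-c_jx}\}$. The terms are nonnegative, and $\max(\cos2\pi k,\cos4\pi k)\ge-1/2$. The claims on $\chi'$ and $\chi''$ follow.

Each term of $\Psi$ is a positive multiple of $\psi(c_jx)$, where $\psi(0)=0$ and $\psi'(z)=z(1+ae^{-z})$ for some $|a|\le1$. The function $\psi'(z)/z^2$ is nonincreasing. The function $\psi'(z)/z^{2/3}$ is nondecreasing, because $3z\le1+e^z$. Hence $\tfrac53\psi\le z\psi'\le3\psi$. For $a=1$, the function $\psi'(z)/z$ decreases, so $z\psi'\le2\psi$. □

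From now on $\delta=n^{-0.35}$ and $J=(\nu-\delta,\nu+\delta]$.

**LEMMA 3.** *Let $h\le n^{-0.41}$ and $w=h/(2\delta)$. Take $N\asymp n\delta$ independent uniform points on $J$, and a level $k'\in[N/3,2N/3]$ congruent to $k$ modulo 1. Up to an $h$-negligible error, the mean of $m_h$ is*

$$\chi_N=\sum_j\theta_jc_j\big[Nwc_j+\cos(2\pi jk)\{1-(1-wc_j)^N\}\big].$$

*Also $\chi_N=\chi(Nw)+O(w)$ and $\chi_{N+1}-\chi_N=w\{\chi'(Nw)+O(1/N)\}$.*

*Proof.* Rescale $J$ to $[0,1]$, so that the bandwidth is $w$, and call the points $z_t$. Then

$$M_h=\sum_t\int vK(v)\,I\{A_w(z_t+wv)<k'\}\,dv.$$

Let $A'_w$ be the smoothed count of $N-1$ points, and put $a_v=k'-G(-v)$. We obtain

$$EM_h=N\int vK(v)\int_{wv}^{1+wv}P\{A'_w(y)<a_v\}\,dy\,dv.$$

A given interval of length $2w$ contains more than $N/4$ points with probability at most $2^N(2w)^{N/4}$. This is $h$-negligible, and we ignore such events. The probability in the integral is then 0 for $y<w$ and 1 for $y>1-w$. These two ranges contribute $Nw\sigma_K^2$.

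For $w\le y\le1-w$, let $l$ be the number of points within $w$ of $y$, and let $W$ be their contribution to $A'_w(y)$. The law of $(l,W)$ does not depend on $y$. Given $(l,W)$, the number of points above $y+w$ is binomial with $N-1-l$ trials and success probability $(1-w-y)/(1-2w)$. Averaged over $y$, it is uniform on $\{0,\dots,N-1-l\}$. The integral over this range is therefore

$$(1-2w)E\frac{\lceil a_v-W\rceil}{N-l}=\frac1NE\lceil a_v-W_N\rceil,$$

where $W_N$ is the analogue of $W$ for $N$ points. The equality holds because $N(1-2w)/(N-l)$ is the likelihood ratio of $\mathrm{Bin}(N,2w)$ to $\mathrm{Bin}(N-1,2w)$.

Since $\int vK(v)\lceil a+G(v)\rceil\,dv=\eta(a)$, we get

$$EM_h=Nw\sigma_K^2+E\eta(k-W_N).$$

By the symmetry of $K$, $Ee^{2\pi\mathrm ijW_N}=(1-wc_j)^N$. Lemma 2 now gives $\chi_N$. The last two claims follow from $0\le e^{-z}-(1-z/N)^N\le z^2e^{-z}/N$ for $0\le z\le N$. □

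We use the Bernstein inequality of Merlevède, Peligrad and Rio (2009, Theorem 2). For a centered, stationary, geometrically mixing sequence with $|\xi_t|\le1$, it states that

$$P\Big(\Big|\sum_{t\le n}\xi_t\Big|\ge z\Big)\le2\exp\Big\{-\frac{cz^2}{nv^2+1+z\log^2n}\Big\},\qquad v^2=\sum_{j\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_j)|.$$

If $|\varphi|\le1$ and $P\{\varphi(Y_0)\ne0\}\le a\le1$, then $v^2\le Ca\log(e/a)$ for the sequence $\varphi(Y_t)$. So, outside an event of negligible probability,

$$\Big|\sum_t\{\varphi(Y_t)-E\varphi(Y_t)\}\Big|\le n^\epsilon(1+\sqrt{na}).\tag{A.2}$$

Let $\mathcal E_1$ be the event that (A.2) holds for the indicators of all intervals, with $a$ the probability of the interval. Let $\mathcal E=\mathcal E_1\cap\{\max_tB_t\le n^\epsilon\}$. A union bound over a grid of quantiles and Markov's inequality show that $P(\mathcal E^c)$ is negligible.

Write $A(y)=\#\{t:Y_t>y\}$ and $L=\sum_t(X_t-EX_t)$. Davydov's covariance inequality gives $EL^2=O(n)$.

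**LEMMA 4.** *(a) If $|\xi|\le n^C(1+\max_t|Y_t|)$, then $E(|\xi|m_h;\mathcal E^c)$ is $h$-negligible.*

*(b) The function $\kappa$ is continuously differentiable on $J_0$, and $n^{-1}\mathrm{Cov}\{L,A(\nu)\}\to\kappa(\nu)$. If bounded functions $\varphi_n$ have supports shrinking to $\nu$, then*

$$n^{-1}\mathrm{Cov}\Big\{L,\sum_t\varphi_n(Y_t)\Big\}=-\kappa'(\nu)\int\varphi_n+o\Big(\int|\varphi_n|\Big).$$

*(c) $k(\hat\mu_p-\mu_p)=L-Q$, where $Q\ge0$, $\|Q\|_2\lesssim1$ and $EQ\to\omega/(2f_0)$.*

*Proof.* Given the other observations and the event $Y_t\in J_0$, the density of $Y_t$ has total variation at most $B_t$ on $J_0$. It is thus at most $B_t+1/|J_0|$.

(a) By Lemma 1(b), it suffices to treat each event $|Y_s-Y_t|\le2h$ separately. On this event, $\max_u|Y_u|\le2h+\max_{u\ne t}|Y_u|$.

If $\mathcal E_1$ fails, the observations other than $Y_t$ violate (A.2) for some interval, with $n^\epsilon/2$ in place of $n^\epsilon$. This has negligible probability. Integrating over $Y_t$ gives a factor $4hB_t^*$, and Hölder's inequality completes this case.

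If $\mathcal E_1$ holds, the pairs counted in Lemma 1(b) lie in $J_0$. Moving $Y_t$ within $J_0$ does not change $\max_uB_u$. The same argument applies, with the factor $4h(B_t+1/|J_0|)$.

(b) Put $g_j(y)=f(y)E(X_j-EX_j\mid Y_0=y)$. The function $g_0$ is continuous on $J_0$. For $j\ne0$, the density bound above shows that $g_j$ is Lipschitz on $J_0$, with constant at most
$$E\{|X_j-EX_j|B_0(B_0+1/|J_0|)\}\le C,$$
where $B_0$ refers to any sample containing the times 0 and $j$.

By Davydov's inequality, the integral of $g_j$ over any interval is $O(\rho^{|j|/2})$. Hence $\sup_{J_0}|g_j|=O(\rho^{|j|/4})$. So $\sum_j(1-|j|/n)_+g_j$ converges uniformly on $J_0$ to the continuous function $\sum_jg_j=-\kappa'$. This and the absolute convergence of the series for $\kappa(\nu)$ give (b).

(c) Comparing the minimand of $\mathcal R(0)$ at $\nu$ and at $\hat y=Y_{(\lceil k\rceil)}$ gives $Q=\int_\nu^{\hat y}\{A(y)-k\}\,dy\ge0$. On $\mathcal E$ we have $\hat y-\nu\lesssim n^{-1/2}$. Between these two points, $A(y)-A(\nu)+nf_0(y-\nu)\lesssim n^{1/4}$. Therefore
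$$Q-\frac{\{A(\nu)-k\}^2}{2nf_0}\lesssim n^{-1/4}.$$
The contribution of $\mathcal E^c$ is negligible in $L^2$, because $r>2$. □

Let $\mathcal O$ be the $\sigma$-field generated by the set $\{t:Y_t\in J\}$ and the values of all the other observations. Let $N$ be the size of that set, and put

$$k'=k-A(\nu+\delta),\qquad V=\frac N2-k',\qquad \zeta=\frac{N}{2n\delta f_0}-1,\qquad \Gamma=\zeta+\frac{f_1V}{nf_0^2}.$$

Note that $V=\tfrac12\{A(\nu-\delta)+A(\nu+\delta)\}-k$. Let $\mathcal E_*\in\mathcal O$ be the event that

$$\max_tB_t\le n^\epsilon,\qquad|\zeta|\le n^{2\epsilon}(n\delta)^{-1/2},\qquad|V|\le n^{1/2+2\epsilon}.$$

For large $n$ it contains $\mathcal E$.

**LEMMA 5.** *Uniformly in $0<h\le n^{-0.41}$,*

$$\big\|\{E(m_h\mid\mathcal O)-\chi(x)-x\chi'(x)\Gamma\}I(\mathcal E_*)\big\|_2=O(xn^{-0.51}).$$

*Proof.* Fix an outcome in $\mathcal E_*$. The $N$ observations in $J$ form a vector $z$. Its conditional law $P_1$ has a density $e^{U(z)}$ with respect to the uniform law $P_0$ on $J^N$.

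Put $a_t=\partial_tU(\nu,\dots,\nu)$, and let $\bar a$ be the average of the $a_t$. By (iii), $\partial_tU\lesssim1$ and $\partial_tU-a_t\lesssim\delta$. Since $N\delta^2\asymp n^{-0.05}$, the bounded differences inequality (McDiarmid, 1989) gives $E_0e^{2U}\to1$.

*Step 1: localization.* Let $s_0,\dots,s_N$ be the spacings into which $z$ cuts $J$, numbered from the top. Put

$$\bar s=\frac{2\delta}{N+1},\qquad i=\lceil k'\rceil,\qquad R=\lceil n^{5\epsilon}(1+x)\rceil,\qquad\mathcal I=\{i-R,\dots,i+R\}.$$

Then $R\lesssim n^{0.59}$. Let $\mathcal S=(s_j)_{j\in\mathcal I}$. Let $\mathcal G$ be the event that every sum of $s_j-\bar s$ over consecutive indices in $\mathcal I$ is at most $n^{2\epsilon}\sqrt R\,\bar s$ in absolute value.

Let $\tilde m$ be the statistic $m_h$ computed from the $2R+2$ points bounding these spacings, at level $k'-i+R+1$. It is a function of $\mathcal S$. By Lemma 1(b), on $\mathcal G$ it equals both the statistic of the full sample and that of $z$ at level $k'$.

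The interval bounds (A.2) for a uniform sample imply $\mathcal G$. They fail with negligible probability under $P_0$, and hence under $P_1$ by the Cauchy–Schwarz inequality. Under both laws, each point has conditional density at most $1/\delta$ given the others. The pairs counted in Lemma 1(b) matter only if some observation is within $2h$ of the $i$th largest point of $z$. The argument of Lemma 4(a) therefore shows that $\mathcal G^c$ makes an $h$-negligible contribution to each expectation of these statistics below. We omit such errors.

By Lemma 3, $\bar m:=E_0\tilde m=\chi_N=O(x)$. We also have

$$E_0|\tilde m-\bar m|\lesssim x/\sqrt R.\tag{A.3}$$

For $x\le1$, this follows from $\tilde m\ge0$. For $x>1$, on $\mathcal G$ the $2R+2$ points are within a distance $\lesssim\sqrt R\,\bar s$ of an arithmetic progression with step $\bar s$. As $H$ is Lipschitz, this gives $\tilde m-\sigma_K^2h/\bar s\lesssim R^{3/2}/x\lesssim x/\sqrt R$.

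*Step 2: the law of $\mathcal S$ under $P_1$.* Define

$$Z_0=\sum_{\mathcal I}(s_j-\bar s),\qquad Z_1=\sum_{\mathcal I}(j-i)(s_j-\bar s),\qquad\Theta=Z_1+(i-N/2)Z_0,$$

and let $\lambda=2\delta-(2R+1)\bar s$. Form a vector $z^0$ with the same ordering of coordinates as $z$, and with spacings

$$s_j^0=\bar s\quad(j\in\mathcal I),\qquad s_j^0=\frac{\lambda s_j}{\lambda-Z_0}\quad(j\notin\mathcal I).$$

Under $P_0$ the spacings are uniform on a simplex (Pyke, 1965), and the ordering is an independent uniform permutation. Hence $z^0$ is independent of $\mathcal S$.

Fix a value of $\mathcal S$ in $\mathcal G$. Every displacement $z_t-z_t^0$ is $\lesssim\sqrt R/n$. Therefore $|U(z)-U(z^0)|\le n^{-0.05}$, and

$$U(z)-U(z^0)-\sum_ta_t(z_t-z_t^0)\lesssim\delta^2\sqrt R.$$

Over the random ordering, the last sum has mean $\bar a\sum_t(z_t-z_t^0)$ and standard deviation $\lesssim\sqrt{NR}/n$. Since $\sum_t(z_t-\nu)=\sum_j(j-N/2)s_j$,

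$$\sum_t(z_t-z_t^0)=\Theta-\frac{Z_0}{\lambda}\sum_{j\notin\mathcal I}(j-N/2)s_j^0.$$

The sum on the right has mean $-(2R+1)(i-N/2)\bar s$ and variance $O(\lambda^2N)$. Conditionally on $\mathcal S$, it follows that

$$\|U(z)-U(z^0)-\bar a\Theta\|_2\lesssim\sqrt R\Big(\delta^2+\frac{\sqrt N}{n}+\frac{R}{N\sqrt n}\Big)\lesssim n^{-0.56}\sqrt R.$$

Also $\Theta\lesssim(R+\sqrt n)\sqrt R/n$, so $\Theta^2\lesssim n^{-0.525}\sqrt R$.

Independence and the bound $n^{-0.05}$ give $c_*:=E_0e^{U(z^0)}=1+O(n^{-0.05})$ and $E_0e^{2U(z^0)}=O(1)$. By the Cauchy–Schwarz inequality,

$$E_0(e^{U(z)}\mid\mathcal S)-c_*(1+\bar a\Theta)\lesssim n^{-0.525}\sqrt R\quad\text{on }\mathcal G.$$

Multiply by $\tilde m-\bar m$, take expectations, and use (A.3) and $E_0\Theta=0$. This yields

$$E_1m_h=\chi_N+c_*\bar a\,E_0(\tilde m\Theta)+O(xn^{-0.52}).\tag{A.4}$$

*Step 3: evaluation of $E_0(\tilde m\Theta)$.* Let $\tilde m^\circ$ be $\tilde m$ computed at the integer level $R+1$. Reversing the order of the spacings in $\mathcal S$ preserves their law and $\tilde m^\circ$, and changes the sign of $Z_1$. So $E_0(\tilde m^\circ Z_1)=0$. Lemmas 1(c) and 3 give $E_0|\tilde m-\tilde m^\circ|\le C\min(1,x)$. Hence

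$$E_0(\tilde mZ_1)\lesssim\min(1,x)R^{3/2}/n\lesssim xn^{-0.7}.$$

The density of $\mathcal S$ under $P_0$ is proportional to $(\lambda-Z_0)^{N-2R-1}$. Multiplying it by $(\lambda-Z_0)/\lambda$ gives exactly the density of $2R+1$ spacings of $N+1$ uniform points. By Lemma 3,

$$E_0(\tilde mZ_0)=-\lambda(\chi_{N+1}-\chi_N)=-h\{\chi'(Nw)+O(R/N)\}.$$

Now $Nw=x(1+\zeta)$, $\zeta^2\lesssim n^{-0.65}$ and $i-N/2=-V+O(1)$. With Lemma 2, equation (A.4) becomes

$$E_1m_h=\chi(x)+x\chi'(x)\Big(\zeta+\frac{\bar aV}{nf_0}\Big)+O(xn^{-0.52}).$$

*Step 4: the average slope.* On $\mathcal E_*$, the quantity $N\bar a$ differs by $\lesssim N\delta$ from

$$\sum_tI(Y_t\in J)\,\partial_t\log q_n(Y_1,\dots,Y_n).$$

This sum has mean $n\{f(\nu+\delta)-f(\nu-\delta)\}$. By the Markov property, each term depends on at most $2d+1$ consecutive observations. Davydov's inequality and (iii) then bound the variance of the sum by $O(n)$. Thus $\|(\bar a-f_1/f_0)I(\mathcal E_*)\|_2=O(n^{-0.15})$, which completes the proof. □

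**LEMMA 6.** *Uniformly in $0<h\le h_n$,*

$$Em_h=\chi(x)+o(x),\qquad\mathrm{Cov}(k\hat\mu_p,m_h)=-\beta x\chi'(x)+o(x),\qquad\mathrm{Var}(m_h)=o(n).$$

*Proof. Case 1: $h\le n^{-0.41}$.* We have $\|\Gamma\|_2=O(n^{-0.3})$, so Lemmas 4(a) and 5 give the mean. On $\mathcal E$, integrating the interval bounds against $H'$ gives $M_h-\sigma_K^2x\lesssim1+\sqrt{nh}+nh^2$. This gives the variance bound.

For the covariance, put $\Xi=k(\hat\mu_p-E\hat\mu_p)$. On $\mathcal E_*$,

$$k\hat\mu_p=\sum_{Y_t>\nu+\delta}Y_t+k'(\nu-\delta)+\int_J\min\{A(y)-A(\nu+\delta),k'\}\,dy.$$

Define an $\mathcal O$-measurable variable $\Xi^*$ by replacing the count in this integral by its expectation, and subtracting $kE\hat\mu_p$. On $\mathcal E$, we have $\Xi-\Xi^*\lesssim\delta\sqrt{n\delta}=n^{-0.025}$. It follows that $\|\Xi-\Xi^*\|_2\to0$. Since $\|\Xi\|_2=O(\sqrt n)$, Lemmas 4 and 5 give

$$\begin{aligned}E(\Xi m_h)&=E\{\Xi^*E(m_h\mid\mathcal O);\mathcal E_*\}+o(x)\\&=E[\Xi\{\chi(x)+x\chi'(x)\Gamma\}]+o(x)\\&=x\chi'(x)\,\mathrm{Cov}(L,\Gamma)+o(x).\end{aligned}$$

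By Lemma 4(b), $\mathrm{Cov}(L,\Gamma)\to-\kappa'(\nu)/f_0+\kappa(\nu)f_1/f_0^2=-\beta$.

*Case 2: $n^{-0.41}<h\le h_n$.* Here we carry the Taylor expansion used by Chen (2008) further. Let $\nu_h$ solve $EA_h(\nu_h)=k$, so that $|\nu_h-\nu|\le h$. For a function $\varphi$, let $S(\varphi)$ be the centered sum of $\varphi\{(Y_t-\nu_h)/h\}$. Put

$$\Delta=\frac{S(G)}{n\int K(u)f(\nu_h+hu)\,du}.$$

On $\mathcal E$ we have $\hat\nu_{p,h}-\nu_h\lesssim n^{-1/2}$. For $y$ in this range, consider two functions: the change in $G\{(\cdot-y)/h\}$ from its value at $y=\nu_h$, and the remainder of $H\{(\cdot-y)/h\}$ after its quadratic Taylor polynomial in $y$. They are supported on sets of probability $O(h)$. By (iv), they are $\lesssim(h\sqrt n)^{-1}$ and $\lesssim(h\sqrt n)^{-3}$ respectively.

Apply (A.2) to these functions on a polynomially fine grid of $y$. Outside an event of negligible probability, this gives $\hat\nu_{p,h}-\nu_h-\Delta\lesssim n^{-1}h^{-1/2}$ and

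$$\frac{M_h}{nh}=d_0+d_1\Delta+\frac1{nh}\Big\{S(H)-\frac{S(H')\Delta}{h}+\frac{S(H'')\Delta^2}{2h^2}\Big\}+r_n.\tag{A.5}$$

Here $d_0\to\sigma_K^2f_0$ and $d_1\to\sigma_K^2f_1$ are nonrandom, and

$$r_n\lesssim n^{-1}h^{-1/2}+(nh)^{-1/2}\{(h\sqrt n)^{-3}+n^{-1}h^{-3/2}\}\lesssim n^{-0.565}.$$

All terms are bounded by powers of $n$, so $\|r_n\|_2=O(n^{-0.56})$.

We have $\mathrm{Var}\,S(H)=O\{nh\log(1/h)\}$, and the other two terms in braces have $L^2$ norm $\lesssim n^{-0.09}\sqrt{nh}$. Thus (A.5) gives $Em_h=\sigma_K^2x+o(x)$ and $\mathrm{Var}(m_h)=o(n)$. Since $nh>n^{0.59}$, it also follows that $\mathrm{Cov}(Q,m_h)=o(x)$.

Consider a joint cumulant of order three or four of $X_t$ and bounded functions of single observations. By Davydov's inequality it is $O(\rho^{g/2})$, where $g$ is the largest gap between consecutive time indices. These cumulants therefore sum to $O(n)$. Also, the covariances of $S(H'')$ with $L$ and with $S(G)$ are $O(nh\log n)$. Hence

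$$E\{LS(H')S(G)\}=O(n),\qquad E\{LS(H'')S(G)^2\}=O(n^2h\log n).$$

So the two nonlinear terms of (A.5) have covariance $O\{\log n/(nh^2)\}=o(1)$ with $L$. By Lemma 4(b),

$$\frac{\mathrm{Cov}(L,M_h)}{nh}\to\sigma_K^2\Big\{\frac{f_1\kappa(\nu)}{f_0}-\kappa'(\nu)\Big\}=-\sigma_K^2f_0\beta.$$

In this case $\chi(x)/x$ and $\chi'(x)$ both tend to $\sigma_K^2$, and the lemma follows. □

**Proof of Theorem 1.** Put $D=\hat\mu_p-\hat\mu_{p,h}$. Lemma 6 is uniform over all smaller bandwidths, so it may be integrated in (A.1). This gives

$$kED=\frac{\Psi(x)+o(x^2)}{nf_0},\qquad k^2\mathrm{Cov}(\hat\mu_p,D)=\frac{-\beta\{x\Psi'(x)-\Psi(x)\}+o(x^2)}{nf_0}.$$

By Minkowski's inequality it also gives $\mathrm{Var}(D)=o(h^2/n)$. Since $\Psi(x)\asymp x^2$ by Lemma 2, we obtain (1) and (2). Lemma 4(c) gives $\mu_p-E\hat\mu_p=k^{-1}\{\omega/(2f_0)+o(1)\}$, and (3) follows. □

**Proof of Theorem 2.** By Lemmas 1(a) and 4(c), $E\hat\mu_{p,h}\le E\hat\mu_p\le\mu_p$, and $E\hat\mu_{p,h}$ is nonincreasing in $h$.

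If (a) failed, it would fail along a sequence with $n\to\infty$ and $h\to0$. This contradicts (1), (2) and $\gamma_h\ge2/3$.

For $h\ge n^{-1/5}$, monotonicity and (1) show that the squared bias is at least $cn^{-4/5}$, whereas $\mathrm{MSE}(0)=O(1/n)$. For the remaining parts we may therefore assume $h\le n^{-1/5}$ and use (3).

Since $\omega\ge0$ and $2/3\le\gamma_h\le2$, the hypothesis of (b) gives

$$\beta\gamma_h+\frac{\omega}{2f_0}\ge\frac23\Big(\beta+\frac{\omega}{4f_0}\Big)>0.$$

This proves (b).

Suppose $\Lambda>0$. For integer $k$ we have $\gamma_h\le1$, so the left side of the last display is at least $2\Lambda/3$. For general $k$ it exceeds $\Lambda/2$ once $nh$ is larger than a constant. For smaller $h$ we have $b_h=O(n^{-2})$, and (3) is $O(n^{-3})$. This proves (c).

Finally, suppose $\Lambda<0$. Along any sequence with $nh$ bounded, (3) is $O(n^{-3})$. Along any sequence with $nh\to\infty$, put $v=kb_h\sim\sigma_K^2f_0nh^2/2$. Then

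$$k^2\{\mathrm{MSE}(h)-\mathrm{MSE}(0)\}=v^2\{1+o(1)\}+2v\{\Lambda+o(1)\}.$$

The minimum tends to $-\Lambda^2$, and it is approached only if $v\to|\Lambda|$. This proves (d). □
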